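# Sharp Constants for Test Error Confidence Intervals with Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive confidence interval (ACI) of Laber and Murphy (2011) covers the test error of a linear classifier by bootstrapping a supremum over all linear rules. We determine what this supremum costs. Suppose that the $p$ features are iid with a finite third moment, up to a linear map and an optional intercept, and that the population coefficient vector is zero. As $n\to\infty$ and then $p\to\infty$, the length of the ACI is asymptotic to $C_*\sqrt{p/n}$, where
$$C_*=\sqrt{\frac2\pi}+\frac{\sqrt\pi}{2}+\frac{\log(1+\sqrt2)}{\sqrt\pi}=2.181\ldots$$
For such features, the same expression gives the Rademacher complexity of halfspaces whenever $p\to\infty$ and $n/p\to\infty$. This answers a question of Abbara et al. (2020).

We then construct a closed-form interval with constant $\sqrt{2/\pi}$, which is smaller by the factor $2.73\ldots$ It is asymptotically valid under fixed and local alternatives for any feature distribution. The requirements are Laber and Murphy's conditions on the loss, a nonsingular score covariance, and a population error strictly between zero and one. For iid features and pure noise labels, no interval has a smaller worst-case constant if it sees only the training set and the fitted coefficients and is valid, at a level above one half, for every such loss. Finally, we give examples in which the convex relaxation used to compute the ACI has limiting coverage arbitrarily close to zero.

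**Keywords:** Classification, Test Error, Non-Regular Asymptotics, Rademacher Complexity, Spherical Spin Glass

## 1 Introduction

A classifier fitted to a training set $\mathcal T=\{(X_i,Y_i)\}_{i=1}^n$ is usually judged by its test error, the probability that it mislabels a new observation. When no data are held out, an interval for this random quantity must allow for the dependence between the classifier and the sample. The difficulty is greatest when the population decision boundary carries positive probability. Predictions on the boundary then remain random in large samples, and the usual normal and bootstrap intervals can fail.

Laber and Murphy (2011) dealt with this problem for linear classifiers that minimize a convex loss. Their adaptive confidence interval (ACI) uses a pretest to find the points near the boundary. It then bootstraps the largest and smallest deviations that any linear rule could produce on those points; see also Laber and Qian (2018). They report little conservatism in simulations, and they compute the interval through a convex relaxation. We ask how much shorter an interval with the same guarantees can be.

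The supremum in the ACI is a bootstrap version of the Rademacher complexity of halfspaces (Bartlett and Mendelson 2002). Entropy bounds give the order $\sqrt{p/n}$ but no sharp constant. For Gaussian features, Abbara et al. (2020) related this complexity to the ground state of the spherical perceptron and asked whether its constant at large $n/p$ can be computed; see also Aubin (2021, Section 7.4).

The closest earlier work on that question is by Györgyi and Reimann (1997). They used the non-rigorous replica method to solve the perceptron at high temperature and large $n/p$, and they found continuous replica symmetry breaking. Our calculation is a rigorous ground state counterpart of theirs. It rests on the variational formula of Chen and Sen (2017) and Jagannath and Tobasco (2017), and on a concavity criterion found in that literature (see also Sellke 2024). The reduction to a Gaussian spin glass follows the pattern of Dembo, Montanari and Sen (2017).

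We first evaluate the constant $C_*$ and show that it does not depend on the law of the iid features. This gives the length of the ACI. We then show that the constant needed for classifiers defined by convex losses is $\sqrt{2/\pi}$, by giving an explicit interval and a matching lower bound. In the pure noise problem with iid features, the ACI can therefore be shortened by the factor
$$\frac{C_*}{\sqrt{2/\pi}}=1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}=2.7339\ldots\tag{1}$$
to first order in $p$. Any further improvement in the worst case must use more information about the loss.

Section 2 describes the setting and the source of the gap. Section 3 gives the length of the ACI, the shorter interval and the lower bound. Section 4 concerns the convex relaxation, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Motivation

The training pairs are iid from a law $P$ on $\mathbb R^p\times\{-1,1\}$, with empirical measure $\mathbb P_n$. For $b\in\mathbb R^p$ let $s_b(x)=\operatorname{sign}(x^tb)$, with $\operatorname{sign}(0)=1$. Put
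$$\mathrm{err}_b(x,y)=1_{s_b(x)\ne y}=\tfrac12\{1-y\,s_b(x)\},\qquad \tau(b)=P\,\mathrm{err}_b,\qquad \hat\tau(b)=\mathbb P_n\,\mathrm{err}_b .$$
Laber and Murphy abbreviate $\mathrm{err}_b$ to $1_{yx^tb<0}$, which differs only at ties. We always count ties as the classifier does.

The fitted vector $\hat\beta_n$ minimizes $\mathbb P_nL(X,Y,\beta)$, and the target is $\tau(\hat\beta_n)$. We assume the following about the loss.

**(A)** $L$ is convex in $\beta$. The risk $PL(X,Y,\beta)$ is finite and has a unique minimizer $\beta^*$, where it is twice continuously differentiable with positive definite Hessian $H$. A subgradient $g(X,Y,\beta)$ is square integrable for $\beta$ near $\beta^*$, and its covariance $\Omega$ at $\beta^*$ is nonsingular.

These are conditions (A1)–(A5) of Laber and Murphy, with nonsingularity of $\Omega$ added. Under (A),
$$\sqrt n(\hat\beta_n-\beta^*)=\sqrt n\,\mathbb P_n\psi+o_P(1),\qquad \psi=-H^{-1}g(X,Y,\beta^*),\tag{2}$$
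where $P\psi=0$ and $\Sigma=P\psi\psi^t$ is positive definite (Niemiro 1992).

Let $\mathcal B=\{x:x^t\beta^*=0\}$ and $\nu=P(X\in\mathcal B)$. A *local alternative* is a sequence $dP_n=(1+h/\sqrt n)\,dP$, with $h$ bounded and $Ph=0$. We allow $h=0$. Under a local alternative, the test error is computed with respect to $P_n$.

To define the ACI, let $(M_1,\dots,M_n)$ be multinomial bootstrap counts and let $\tilde\beta_n$ be the bootstrap refit. Write $\tilde{\mathbb G}_nf=n^{-1/2}\sum_i(M_i-1)f(X_i,Y_i)$. Take a consistent estimator $\hat\Sigma_n$ and a sequence $a_n\to\infty$ with $a_n=o(n)$. The pretest retains the set $\mathcal N=\{x:(x^t\tilde\beta_n)^2\le x^t\hat\Sigma_nx/a_n\}$. Define
$$u=\sup_b\tilde{\mathbb G}_n(1_{\mathcal N}\,\mathrm{err}_b)+\tilde{\mathbb G}_n(1_{\mathcal N^c}\,\mathrm{err}_{\tilde\beta_n}),\tag{3}$$
and define $\ell$ likewise with an infimum. With subscripts denoting bootstrap quantiles, the level $1-\alpha$ ACI is
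$$\big[\hat\tau(\hat\beta_n)-u_{1-\alpha/2}/\sqrt n,\ \ \hat\tau(\hat\beta_n)-\ell_{\alpha/2}/\sqrt n\big].$$

The maximizer in (3) may depend on the whole empirical process. By (2), the fitted classifier depends asymptotically on only $p$ linear functionals of that process. Both kinds of dependence can produce overfitting of order $\sqrt{p/n}$, so the difference between them appears only in the constant.

We compute the constants for the following features.

**(F)** The coordinates of $Z\in\mathbb R^d$ are iid from a fixed law with mean zero, variance one and finite third absolute moment, except that the first coordinate may be the constant $1$.

Up to a linear map, this covers Gaussian features and iid uniform or binary features with an intercept. We write $V_{n,p}\simeq c_{n,p}$ if, for every $\epsilon>0$,
$$\lim_{p\to\infty}\limsup_{n\to\infty}\Pr(|V_{n,p}/c_{n,p}-1|>\epsilon)=0.$$

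## 3 Length of adaptive confidence intervals

### 3.1 Length of the ACI

We begin with the supremum itself. Here $n$ and $d$ may grow together.

**Theorem 3.1.** *Let $(Z_i,Y_i)$ be iid, where $Z_i$ satisfies (F) and the conditional law of $Y_i$ is arbitrary. Let the weights $w_i$ be independent of the data. Assume either that they are iid from a fixed law with mean zero and variance one, or that $w_i=M_i-1$. If $d\to\infty$ and $n/d\to\infty$, then*
$$\frac1{\sqrt{nd}}\sup_{b\in\mathbb R^d}\sum_{i=1}^nw_iY_i\,s_b(Z_i)\longrightarrow C_*$$
*in $L_2$. The corresponding infimum tends to $-C_*$.*

With random signs as weights, the theorem says that the Rademacher complexity of halfspaces is $(C_*+o(1))\sqrt{d/n}$. Equivalently, the smallest training error attainable on pure noise labels is
$$\tfrac12-(C_*/2+o_P(1))\sqrt{d/n}.$$
With bootstrap weights, it gives the length of the ACI.

**Corollary 3.2.** *Fix $\nu\in(0,1]$. For each $p$, assume (A) and $P(X\in\mathcal B)=\nu$. Suppose that, given $X\in\mathcal B$, the features have the law of $AZ$. Here $Z$ satisfies (F), $A$ is a $p\times d$ matrix of rank $d$, and $d\to\infty$ with $p$. Then*
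$$|\mathrm{ACI}|\simeq C_*\sqrt{\nu d/n}.$$

The simplest case is $\beta^*=0$, so that $\nu=1$ and $d=p$.

For an example with signal, let $X=(X_0,Z)$, with $X_0$ uniform on $\{-1,0,1\}$ and independent of $Z$. Let $P(Y=1\mid X)=1/2+X_0/4$. Squared error loss gives $\beta^*=(1/2,0,\dots,0)$, $\nu=1/3$ and $d=p-1$.

The Bayes boundary in this example is linear, yet $u$ and $\ell$ are separated by about $C_*\sqrt{\nu d}$. Thus case (i) of Corollaries 3.2 and 3.4 in Laber and Murphy (2011), which asserts a common limit for the two bounds, does not hold. Their argument shows that the limit process has the same marginal law at different indices, which does not make its paths constant. This does not affect the validity of the ACI.

### 3.2 Construction of a shorter interval

Given a fitted vector $b$, define
$$\hat\nu=\mathbb P_n1_{(X^tb)^2\le|X|^2/a_n},\qquad \hat\sigma^2=\max\{t(1-t):0\le t\le1,\ |t-\hat\tau(b)|\le\hat\nu\}.$$
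The proposed interval is
$$J_n(\mathcal T,b)=\hat\tau(b)\pm\frac1{\sqrt n}\Big\{(\sqrt p+1)\sqrt{\frac{\hat\nu}{2\pi}}+z_{1-\alpha/2}\,\hat\sigma\Big\}.\tag{4}$$
It requires neither resampling nor a search over classifiers. Its validity does not require (F).

**Theorem 3.3.** *Fix $p$. Assume (A) and $0<\tau(\beta^*)<1$. Under every local alternative,*
$$\liminf_{n\to\infty}\Pr\{\tau(\hat\beta_n)\in J_n(\mathcal T,\hat\beta_n)\}\ge1-\alpha,$$
*and $\hat\nu\to\nu$ in probability. If $\nu=0$, the coverage tends to $1-\alpha$.*

When $\nu=0$, interval (4) is asymptotically the usual normal interval, so it adapts in the same way as the ACI. For every sample,
$$\sqrt n\,|J_n|\le\sqrt{2/\pi}\,(\sqrt p+1)+z_{1-\alpha/2}.\tag{5}$$
In the setting of Corollary 3.2 we have $|J_n|\simeq\sqrt{2\nu p/(\pi n)}$. If $d/p\to1$, the ratio of the two lengths is therefore (1).

### 3.3 A lower bound under local alternatives

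Interval (4) is a function of the training set and the fitted vector alone. When $\beta^*=0$, the same is asymptotically true of the ACI, because the pretest retains every point with probability tending to one. We now consider all intervals of this form.

Call a sequence of interval rules $I_n(\mathcal T,b)$ *valid for all losses at $P$* if
$$\liminf_{n\to\infty}\Pr\{\tau(\hat\beta_n)\in I_n(\mathcal T,\hat\beta_n)\}\ge1-\alpha$$
for every loss satisfying (A) at $P$ and every local alternative to $P$. The rules may depend on $P$, and they need not be centered at the training error.

**Theorem 3.4.** *Let $\alpha<1/2$ and $\epsilon>0$. Under $P$, let $X=AZ$, with $A$ invertible and $Z\in\mathbb R^p$ satisfying (F), and let $Y$ be an independent fair sign. For all sufficiently large $p$, the following holds. If $I_n$ is valid for all losses at $P$, then there are a loss satisfying (A), with $\beta^*=0$, and a local alternative under which*
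$$\limsup_{n\to\infty}\Pr\Big\{|I_n(\mathcal T,\hat\beta_n)|\ge\big(\sqrt{2/\pi}-\epsilon\big)\sqrt{p/n}\Big\}\ge1-2\alpha-\epsilon .$$

Hence the leading constant in (5) cannot be reduced. The proof constructs two explanations of the same training set and the same fitted vector. In one the classifier follows the sampling noise, and in the other it opposes the noise. The two explanations are almost equally likely, and their test errors differ by about $\sqrt{2p/(\pi n)}$.

## 4 Computation

Evaluating (3) requires a mixed integer program. Laber and Murphy instead find a minimizer $\hat b$ of the convex function
$$\sum_{i:X_i\in\mathcal N}\big\{M_i(1-Y_iX_i^tb)_++(1+Y_iX_i^tb)_+\big\}.\tag{6}$$
We take the *relaxed ACI* to be the interval obtained by evaluating the objective of $\ell$ at $\hat b$ and the objective of $u$ at $-\hat b$. The vector $-\hat b$ solves the corresponding relaxation of the supremum.

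The relaxed ACI lies inside the ACI, so one might hope that it safely removes some of the excess length. The next example shows that it can remove too much.

**Proposition 4.1.** *Let $p\ge2$. With probability $1-p^{-3}$, let $X$ be uniform on $\{-1,1\}^p$. Otherwise let $X$ be uniform on $\{2p\,e_2,\dots,2p\,e_p\}$, where the $e_j$ are the coordinate vectors. Let $Y$ be an independent fair sign, and use squared error loss. Then (A) holds, and*
$$\lim_{p\to\infty}\limsup_{n\to\infty}\Pr\{\tau(\hat\beta_n)\in\text{relaxed ACI}\}=0 .$$

The rare points confine the minimizer of (6) to a thin region, in which only the first feature affects predictions on the cube. They have almost no effect on least squares. The close agreement between the two versions of the ACI in Laber and Murphy's experiments therefore does not hold in general. Interval (4) is valid in this example by Theorem 3.3.

## 5 Discussion

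Under (F), the half-width of the ACI matches the optimism of the rule that minimizes the training error on noise labels. Classifiers satisfying (A) overfit less, by at least the factor (1) to first order, and interval (4) recovers this difference.

The results have two main limitations.

First, the comparisons are first order in the dimension, and we have not studied small samples. The ACI may be shorter than (4) when $p$ is small or when the boundary features span few dimensions.

Second, Theorem 3.4 uses the full class of losses allowed by (A), including quadratic losses chosen adversarially. It does not restrict intervals designed for one known loss or for a narrower class. Methods that exploit a known selection rule, such as those of Andrews, Kitagawa and McCloskey (2024), are outside its scope.

We do not know whether $C_*$ is the largest possible constant in Theorem 3.1 over all feature distributions.

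## Appendix: Proofs

The letter $K$ denotes a constant that may change from line to line. It may depend on the coordinate law in (F) and on the law of the weights.

### A.1 Proof of Theorem 3.1

Let $\mathcal S$ be the class of functions $z\mapsto\operatorname{sign}(b_0+b^tz)$. For a given law of $z$, let $W$ be the isonormal Gaussian process on $L_2$. Put
$$m(\mathcal F)=E\sup_{f\in\mathcal F}W(f),\qquad r(\delta)=\delta\sqrt{\log(e/\delta)}.$$
The $L_2$ covering numbers of $\mathcal S$ are at most $(e/\delta)^{Kd}$ under every law (van der Vaart and Wellner 1996, Section 2.6). Dudley's bound therefore gives
$$E\sup\{W(f-g):f,g\in\mathcal S,\ \|f-g\|\le\delta\}\le K\sqrt d\,r(\delta).\tag{7}$$

**Lemma A.1.** *Let $(f_t)$ and $(g_t)$ be families in $\mathcal S$, possibly under different laws, and let $\delta\le1/2$. If $\|f_s-f_t\|^2\le\|g_s-g_t\|^2+\delta^2$ for all $s,t$, then*
$$m(\{f_t\})\le m(\{g_t\})+K\sqrt d\,r(\delta).$$

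*Proof.* Choose at most $(e/\delta)^{Kd}$ indices that form a $\delta$-net for $(g_t)$. They form a $2\delta$-net for $(f_t)$. On this net, add independent $N(0,\delta^2/2)$ variables to the $W(g_t)$. This raises the expected maximum by at most $K\sqrt d\,r(\delta)$. Now apply the Sudakov–Fernique inequality and (7). ∎

**Step 1: The Gaussian process for Gaussian features.** For $z\sim N(0,I_d)$, the process $b\mapsto W(s_b)$ on the unit sphere has covariance $\xi(b^tb')$, where
$$\xi(q)=\frac2\pi\arcsin q,\qquad \xi'(q)=\frac{2}{\pi\sqrt{1-q^2}},\qquad \xi''(q)=\frac{2q}{\pi(1-q^2)^{3/2}}.$$
Let $m_d$ be its expected supremum. We show that $m_d/\sqrt d\to C_*$.

We use the following theorem of Chen and Sen (2017) and Jagannath and Tobasco (2017). Let $\chi$ be a polynomial with nonnegative coefficients and $\chi(0)=0$. Let $H_\chi$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\chi(b^tb')$. Then
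$$\lim_{d\to\infty}\frac{E\sup H_\chi}{\sqrt d}=\inf_\phi\mathcal P_\chi(\phi),\qquad \mathcal P_\chi(\phi)=\frac12\Big[\chi'(0)\phi(0)+\int_0^1\Big(\chi''\phi+\frac1\phi\Big)\Big].\tag{8}$$
The infimum is over positive, continuous, nonincreasing, concave functions on $[0,1]$. The cited papers state this with a deterministic external field of strength $\sqrt{\chi'(0)}$. Conditioning on the linear part of $H_\chi$ and rotating gives (8), because a standard normal vector has norm $\sqrt d+O_P(1)$.

Let $\xi_k$ be the Taylor polynomial of $\xi$ of degree $k\ge3$. All Taylor coefficients are nonnegative. Our process therefore has the law of $H_{\xi_k}$ plus an independent remainder. The remainder has variance $\epsilon_k^2=1-\xi_k(1)\to0$, and its increments are smaller than those of the full process. Dudley's bound gives
$$0\le m_d-E\sup H_{\xi_k}\le K\sqrt d\,r(\epsilon_k).$$
It remains to show that $\inf_\phi\mathcal P_{\xi_k}(\phi)\to C_*$.

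Put $q_0=1/\sqrt2$ and $f=(\xi'')^{-1/2}$. Differentiation gives
$$q\xi''(q)-\xi'(q)=\frac{2(2q^2-1)}{\pi(1-q^2)^{3/2}},\qquad \frac{f''(q)}{f(q)}=\frac{3(1-2q^2)}{4q^2(1-q^2)^2}.\tag{9}$$
Both expressions change sign at the same point $q_0$, which is what makes the problem explicitly solvable.

*Upper bound.* Let $\phi_*(q)=f(\max\{q,q_0\})$. This function is nonincreasing, and it is concave by (9). Insert $\phi_*+\delta$ into (8), let $\delta\downarrow0$, and use $\xi_k''\le\xi''$. Since $\xi'(q_0)=q_0\xi''(q_0)$, we obtain
$$\inf_\phi\mathcal P_{\xi_k}(\phi)\le\mathcal P_\xi(\phi_*)=q_0\sqrt{\xi''(q_0)}+\int_{q_0}^1\sqrt{\xi''(q)}\,dq.\tag{10}$$

*Lower bound.* The function $\xi''-\xi_k''$ is nondecreasing. By (9),
$$\xi_k'(0)=\int_0^{q_0}\{\xi''(q_0)-\xi''(q)\}\,dq\ge\int_0^{q_0}\{\xi_k''(q_0)-\xi_k''(q)\}\,dq .$$
The last integrand is nonnegative, and every admissible $\phi$ satisfies $\phi\le\phi(0)$. Hence
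$$\mathcal P_{\xi_k}(\phi)\ge\frac12\int_0^1\Big\{\xi_k''(\max\{q,q_0\})\,\phi(q)+\frac1{\phi(q)}\Big\}dq\ge\int_0^1\sqrt{\xi_k''(\max\{q,q_0\})}\,dq .$$
By monotone convergence, this tends to the right side of (10).

*Evaluation.* We have $\xi''(q_0)=4/\pi$. The substitution $q^2=1/(1+s^4)$ turns the right side of (10) into
$$\sqrt{\frac2\pi}\Big(1+2\int_0^1\frac{ds}{1+s^4}\Big)=\sqrt{\frac2\pi}\Big(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big)=C_* .$$

**Step 2: Features satisfying (F).** In this step $d$ counts the nonconstant coordinates, which changes it by at most one. We bound $m(\mathcal S)$ from above, and we bound the same quantity for the subclass $b_0=0$ from below. This covers both versions of (F). The splitting of coefficients by size is familiar from the study of threshold functions (Servedio 2007).

Let $k=\lceil\sqrt d\rceil$. Call a unit vector $v$ *flat* if $\|v\|_\infty\le k^{-1/4}$. Uniformly over flat $v,v'$ and real $c$,
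$$\Pr\{\operatorname{sign}(c+v^tZ)\ne\operatorname{sign}(c+v'^tZ)\}=\frac1\pi\int_{v^tv'}^1\frac{e^{-c^2/(1+s)}}{\sqrt{1-s^2}}\,ds+o(1).\tag{11}$$
For Gaussian $Z$ this is exact, as one sees by differentiating in the correlation. For general $Z$, sandwich the indicator between smooth functions that differ from it only within distance $\delta$ of the two threshold lines. Lindeberg replacement costs $Kk^{-1/4}\delta^{-3}$, and the strips have Gaussian probability at most $K\delta$. This proves (11). Note that the integral is largest at $c=0$.

*Lower bound.* By rotation invariance, a maximizer of the process in Step 1 can be chosen uniformly distributed on the sphere. It is flat with probability tending to one. The suprema over flat vectors and over all unit vectors each have variance at most one, so their means differ by $O(1)$. Lemma A.1 and (11) with $c=0$ now give the lower bound $m_d-o(\sqrt d)$ under (F).

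*Upper bound.* Take $f=\operatorname{sign}(b_0+b^tz)$. Let $I$ index the $k$ largest values of $|b_j|$, and let $a$ be the smallest of these values. Let $\sigma$ be the Euclidean norm of the remaining coefficients. Put $h(z)=b_0+\sum_{j\in I}b_jz_j$.

Suppose first that $\sigma\le k^{1/4}a$. If $\sigma=0$, then $f=\operatorname{sign}h$. Otherwise $a>0$, and the Kolmogorov–Rogozin inequality (Petrov 1995, Chapter 2) gives $\Pr\{|h(Z)|\le sa\}\le Ks/\sqrt k$ for $s\ge1$. Take $s=k^{3/8}$ and apply Chebyshev's inequality to the remaining terms. This gives
$$\Pr\{f\ne\operatorname{sign}h\}\le Kk^{-1/8}+k^{-1/4}.$$

Suppose instead that $\sigma>k^{1/4}a$. Then $f=\operatorname{sign}(h/\sigma+v^tz)$, with $v$ flat and supported outside $I$. Replace $h/\sigma$ by another affine function $h'$ of $z_I$. By the Berry–Esseen theorem, this changes $f$ with probability at most
$$E|\Phi(h/\sigma)-\Phi(h')|+Kk^{-1/4}.$$

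For fixed $I$, the functions $\operatorname{sign}h$ and $\Phi(h)$ form VC-subgraph classes of dimension $O(k)$. There are $\binom dk=e^{o(d)}$ choices of $I$. Thus, for fixed $\delta$ and large $d$, every member of $\mathcal S$ is within $\delta$ of a union of $e^{o(d)}$ subclasses of $\mathcal S$. Each subclass is either a single function or has the form
$$\{\operatorname{sign}(h'(z_I)+v^tz):v\text{ flat and supported outside }I\},$$
with $I$ and $h'$ fixed.

Condition on $Z_I$ in (11) and apply Lemma A.1. Uniformly over the subclasses, the expected supremum is at most $m_d+o(\sqrt d)$. By Gaussian concentration, taking the maximum over $e^{o(d)}$ subclasses adds $o(\sqrt d)$. Finally apply (7) and let $\delta\downarrow0$. We conclude that
$$m(\{s_b\})/\sqrt d\to C_*\quad\text{under (F)}.$$

**Step 3: Finite samples with iid weights.** Write $\Lambda_n(f)=n^{-1/2}\sum_iw_iY_if(Z_i)$. Whatever the law of the labels, this process is centered and has the covariance of $W$.

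We may assume that $w$ is bounded. Indeed, $w$ can be approximated within $\epsilon$ in $L_2$ by a bounded standardized variable. The resulting change in the expected supremum is at most an absolute constant times $\epsilon\sqrt d$ (van der Vaart and Wellner 1996, Theorem 2.14.1).

For bounded $w$, the local maximal inequality of van der Vaart and Wellner (2011) gives
$$E\sup_{\|f-g\|\le\delta}|\Lambda_n(f-g)|\le K\big\{\sqrt d\,r(\delta)+d\log(e/\delta)/\sqrt n\big\}.$$
The second term is $o(\sqrt d)$. In view of (7), it suffices to compare $\Lambda_n$ and $W$ on a $\delta$-net with $N\le(e/\delta)^{Kd}$ elements.

We use Lindeberg replacement with a smooth maximum, as in Chatterjee (2005). Fix $T>0$, and put $t=T\sqrt d$ and $F(x)=t^{-1}\log\sum_{j\le N}e^{tx_j}$. Then
$$0\le F(x)-\max_jx_j\le K\sqrt d\log(e/\delta)/T.$$

Consider one replacement. Let $V/\sqrt n$ be the summand, either original or Gaussian, and let $x$ be the sum of the other summands. For $s\in[0,1]$, let $\pi_j(s)$ be the probabilities proportional to $\exp\{t(x_j+sV_j/\sqrt n)\}$. Then
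$$\Big|\frac{d^3}{ds^3}F(x+sV/\sqrt n)\Big|\le\frac{8t^2}{n^{3/2}}\sum_j\pi_j(s)|V_j|^3 .$$
By Jensen's inequality,
$$\pi_j(s)\le\pi_j(0)\exp\Big\{\frac t{\sqrt n}\Big|V_j-\sum_l\pi_l(0)V_l\Big|\Big\}.$$

The vector $\pi(0)$ is independent of $V$, and $t/\sqrt n\to0$. The coordinates of $V$ are either bounded or jointly Gaussian with unit variances. Hence $E\sum_j\pi_j(s)|V_j|^3\le K$. Since the first two moments match, the $n$ replacements cost at most $Kt^2/\sqrt n=o(\sqrt d)$ in total.

Let $T\to\infty$ and then $\delta\downarrow0$. This proves $E\sup_b\Lambda_n(s_b)/\sqrt d\to C_*$.

**Step 4: Concentration and bootstrap weights.** The Efron–Stein inequality bounds the variance of $\sup_b\Lambda_n(s_b)$ by $2$, which gives convergence in $L_2$. Replacing $w$ by $-w$ handles the infimum.

For bootstrap weights, use one sequence of uniform indices to form two resamples, of sizes $n$ and $N'\sim\mathrm{Poisson}(n)$. The counts $M_i'$ of the second resample are iid Poisson$(1)$, and $\sum_i|M_i-M_i'|=|N'-n|$. The two processes therefore differ uniformly by at most $|N'-n|/\sqrt n$, whose second moment is one. ∎

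### A.2 Proof of Corollary 3.2

Fix $p$. The bootstrap refit satisfies $\tilde\beta_n-\beta^*=O_P(n^{-1/2})$ (Bose and Chatterjee 2003). Recall that $a_n\to\infty$, $a_n=o(n)$, and $\Sigma$ is positive definite. It follows that $P(\mathcal N\triangle\mathcal B)$ and $P\{X\notin\mathcal B,\ s_{\tilde\beta_n}\ne s_{\beta^*}\}$ both tend to zero in probability.

The functions in (3) lie in a fixed VC class. Asymptotic equicontinuity of the bootstrap process gives
$$u=-\tfrac12\inf_b\tilde{\mathbb G}_n(1_{\mathcal B}\,y\,s_b)+\tilde{\mathbb G}_n\big(\tfrac121_{\mathcal B}+1_{\mathcal B^c}\mathrm{err}_{\beta^*}\big)+o_P(1).$$
The second term has mean zero and variance at most one, for every $p$.

For the first term, pass to Poisson weights as in Step 4, and condition on which observations lie in $\mathcal B$. There are $(\nu+o_P(1))n$ of them. Since $A^t$ is onto, Theorem 3.1 applies and gives $u\simeq\frac12C_*\sqrt{\nu d}$. In the same way, $-\ell\simeq\frac12C_*\sqrt{\nu d}$. Markov's inequality, applied to the conditional probabilities given $\mathcal T$, transfers both statements to the bootstrap quantiles. ∎

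### A.3 Proof of Theorem 3.3

Under a local alternative, $\sqrt n(\mathbb P_n-P_n)$ converges to the $P$-Brownian bridge $\mathbb G$ on the Donsker class formed by the functions $y\,s_b(x)$ and the coordinates of $\psi$ (van der Vaart and Wellner 1996, Section 3.10). By (2) and contiguity, jointly with this convergence,
$$\sqrt n(\hat\beta_n-\beta^*)\rightsquigarrow z=\mathbb G\psi+P(h\psi).$$

Define $F_z(x,y)$ to be $y\,s_z(x)$ on $\mathcal B$ and $y\,s_{\beta^*}(x)$ elsewhere. By Fubini's theorem, $P(X\ne0,\ X^tz=0)=0$ for Lebesgue almost every $z$. For such $z$, and any $z_n\to z$, we have $y\,s_{\beta^*+z_n/\sqrt n}\to F_z$ in $L_2(P)$. The limit $z$ has a density, so the extended continuous mapping theorem gives
$$2\sqrt n\{\tau(\hat\beta_n)-\hat\tau(\hat\beta_n)\}\rightsquigarrow\mathbb GF_z.\tag{12}$$
This is the limit found by Laber and Murphy.

We next separate the part of $\mathbb G$ that determines the classifier, as is done in selective inference (Lee et al. 2016). Put $\bar\psi=\Sigma^{-1/2}\psi$ and $\gamma=\mathbb G\bar\psi\sim N(0,I_p)$. For any $F$, let
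$$a_F=P(\bar\psi F),\qquad \sigma_F^2=\operatorname{Var}F-|a_F|^2.$$
The process $\mathbb GF-a_F^t\gamma$ is independent of $\gamma$, and $z$ is a function of $\gamma$. Thus $\mathbb GF_z$ has the law of $a_{F_z}^t\gamma+\sigma_{F_z}\gamma_0$, where $\gamma_0$ is an independent standard normal variable. This is at most
$$\Psi(\gamma,\gamma_0)=\sup_{b\in\mathbb R^p}\big(a_{F_b}^t\gamma+\sigma_{F_b}\gamma_0\big).$$

Let $F^\circ=1_{\mathcal B^c}\,y\,s_{\beta^*}$. Then $|F_b-F^\circ|=1_{\mathcal B}$. Also, $F\mapsto\sigma_F$ is a seminorm dominated by the $L_2$ norm. Therefore
$$\Psi\le a_{F^\circ}^t\gamma+\sigma_{F^\circ}\gamma_0+P\big(1_{\mathcal B}|\bar\psi^t\gamma|\big)+\sqrt\nu\,|\gamma_0|.$$
Take expectations and use $P|\bar\psi|^2=p$ to obtain
$$E\Psi\le\sqrt{2/\pi}\,\big\{P(1_{\mathcal B}|\bar\psi|)+\sqrt\nu\big\}\le\sqrt{2\nu/\pi}\,(\sqrt p+1).$$

Let $\tau_0=P(1_{\mathcal B^c}\mathrm{err}_{\beta^*})$ and $\sigma_*^2=\max\{t(1-t):\tau_0\le t\le\tau_0+\nu\}$. The assumption on $\tau(\beta^*)$ gives $\sigma_*>0$. Since $\operatorname{Var}F_b\le4\sigma_*^2$, the function $\Psi$ is $2\sigma_*$-Lipschitz. It is also convex, so its median is at most its mean (Kwapień 1994). Gaussian isoperimetry now gives
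$$\Pr(\Psi\ge E\Psi+2\sigma_*t)\le1-\Phi(t)\qquad\text{for }t>0.$$
The same argument applies to $-F_z$. Hence
$$\Pr\Big\{\tfrac12|\mathbb GF_z|\ge(\sqrt p+1)\sqrt{\nu/(2\pi)}+z_{1-\alpha/2}\,\sigma_*\Big\}\le\alpha.\tag{13}$$

With probability tending to one, $|\hat\beta_n-\beta^*|\le a_n^{-1/2}$. The set defining $\hat\nu$ then contains $\mathcal B$ and lies in $\{x:|x^t\beta^*|\le2|x|a_n^{-1/2}\}$. It follows that $\hat\nu\to\nu$ in probability.

Moreover, $\hat\tau(\hat\beta_n)$ is within $o_P(1)$ of $[\tau_0,\tau_0+\nu]$, so $\hat\sigma\ge\sigma_*-o_P(1)$. The coverage bound follows from (12) and (13). If $\nu=0$, then $\hat\sigma\to\sigma_*$ and $\mathbb GF_z\sim N(0,4\sigma_*^2)$, which gives exact coverage. ∎

### A.4 Proof of Theorem 3.4

By a linear change of the parameter, we may take $X=Z$. Fix a small $\delta>0$.

**The alternatives and losses.** Apply the same bounded transformation to each nonconstant coordinate of $X$. Choose it so that the transformed coordinate has mean zero and variance one, and is within $\delta$ of the original in $L_2$. Leave the constant coordinate, if there is one, unchanged. Call the resulting vector $\zeta(X)$. Then
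$$\|b^t(\zeta-X)\|\le\delta|b|\qquad\text{for all }b.\tag{14}$$
Let $v$ be the product of the last two coordinates of $\zeta$. The functions $\zeta_1,\dots,\zeta_p,v$ are bounded and orthonormal.

Fix $\rho,R>0$. For $|\mu|\le\rho$, define a local alternative and two losses by
$$\frac{dP_{n,\mu}}{dP}=1+\frac{y\{\mu^t\zeta(x)+Rv(x)\}}{\sqrt n},\qquad L_\mu^\pm(x,y,\beta)=\frac{|\beta|^2}2\mp y\,\beta^t\Big\{\zeta(x)-\frac{\mu\,v(x)}R\Big\}.$$
Both losses satisfy (A) at $P$, with $\beta^*=0$, $H=I$ and $\Omega=I+\mu\mu^t/R^2$.

Put
$$D=\frac1{\sqrt n}\sum_iY_i\zeta(X_i),\qquad \kappa=\frac1{R\sqrt n}\sum_iY_iv(X_i),\qquad B=D-\kappa\mu .$$
The fitted vector for $L_\mu^\pm$ is $\pm B/\sqrt n$. Write $\tau_\mu$ for the test error under $P_{n,\mu}$.

Draw $\mu$ uniformly from the ball of radius $\rho$, and then draw $\mathcal T$ from $P_{n,\mu}$. Define
$$E_\pm=\big\{(\mu,\mathcal T):|\mu|\le\rho,\ \tau_\mu(\pm B)\in I_n(\mathcal T,\pm B/\sqrt n)\big\}.$$
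By validity and Fatou's lemma, each of these events has probability at least $1-\alpha-o(1)$.

**Reflection.** On $\{\kappa\ne0\}$ put $\mu'=2D/\kappa-\mu$, and otherwise put $\mu'=\mu$. For fixed $\mathcal T$, the map $\mu\mapsto\mu'$ is an involution that preserves Lebesgue measure. When $\kappa\ne0$, it changes $B$ to $-B$.

Under the joint law, $(D-\mu,\ R(\kappa-1))$ converges to a standard normal vector independent of $\mu$. A Taylor expansion shows that, uniformly over $|\mu|\le\rho$, the log likelihood equals $-|D-\mu|^2/2+o_P(1)$ plus a term free of $\mu$. Also,
$$\mu'-D=(D-\mu)+2D(\kappa^{-1}-1).$$

For fixed $p$, choose $\rho$ large and then $R$ large. For large $n$, the following then hold together with probability at least $1-\delta$:

- $|\mu'|\le\rho$;
- $|\kappa-1|\le\delta$ and $|B-(D-\mu)|\le1$;
- the likelihood at $\mu'$ is at least $1-\delta$ times the likelihood at $\mu$.

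Changing variables from $\mu$ to $\mu'$ gives
$$\Pr\{(\mu',\mathcal T)\in E_-\}\ge(1-\delta)\{\Pr(E_-)-\delta\}\ge1-\alpha-2\delta-o(1).$$
Suppose that this event, the event $E_+$, and the listed properties all hold. Then the single interval $I_n(\mathcal T,B/\sqrt n)$ contains both $\tau_\mu(B)$ and $\tau_{\mu'}(B)$.

**The distance between the two targets.** Since $\mu'-\mu=2B/\kappa$, inequality (14) gives
$$\sqrt n\{\tau_\mu(B)-\tau_{\mu'}(B)\}=\kappa^{-1}P(B^t\zeta\,s_B)\ge\kappa^{-1}\big(P|B^tX|-\delta|B|\big).\tag{15}$$

The map $b\mapsto P|b^tX|$ is 1-Lipschitz, because $PXX^t=I$. At a standard normal vector it has variance at most one and mean $\sqrt{2/\pi}\,P|X|$. By the law of large numbers, $P|X|/\sqrt p\to1$.

Recall that $B$ is within distance one of the asymptotically standard normal vector $D-\mu$. For $p$ large, depending only on $\delta$ and the law in (F), the right side of (15) is therefore at least $(\sqrt{2/\pi}-4\delta)\sqrt p$, outside a further event of probability $\delta+o(1)$.

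Thus, under the joint law,
$$\Pr\big\{\sqrt n\,|I_n(\mathcal T,B/\sqrt n)|\ge(\sqrt{2/\pi}-4\delta)\sqrt p\big\}\ge1-2\alpha-4\delta-o(1).$$
By the reverse Fatou lemma, the limit superior of this probability is at least $1-2\alpha-4\delta$ for some fixed $\mu$. Take $\delta=\epsilon/4$, the loss $L_\mu^+$, and the alternative $P_{n,\mu}$. ∎

### A.5 Proof of Proposition 4.1

Condition (A) holds with $\beta^*=0$ and $\Sigma=(PXX^t)^{-1}$. This matrix is diagonal, with diagonal entries $1+O(p^{-2})$. For fixed $p$ we have $\tilde\beta_n^t\hat\Sigma_n^{-1}\tilde\beta_n=O_P(1/n)$. By the Cauchy–Schwarz inequality, the pretest therefore retains every point with probability tending to one.

Let $U_i=Y_iX_i$ and $S=n^{-1/2}\sum_i(M_i-1)U_i$. Up to a constant, (6) equals
$$-\sqrt n\,S^tb+\sum_i\big\{M_i(U_i^tb-1)_++(-U_i^tb-1)_+\big\}.$$
Let
$$\|b\|_*=\max\big\{\|b\|_1,\ 2p\max_{j\ge2}|b_j|\big\},$$
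which is the maximum of $|x^tb|$ over the support of $X$.

The sum in the objective vanishes when $\|b\|_*\le1$. The support of $U$ is finite and symmetric. Hence, for some $c>0$ and with probability tending to one, the sum is at least $cn(\|b\|_*-1)_+$ for all $b$. If $\|b\|_*>1$, rescaling $b$ to unit norm changes the linear term by only $(\|b\|_*-1)\,O_P(\sqrt n)$.

With probability tending to one, $\hat b$ therefore maximizes $S^tb$ over $\|b\|_*\le1$, and $S_1\ne0$. On this event,
$$\sum_{j\ge2}|\hat b_j|<\tfrac12,\qquad |\hat b_1|=1-\sum_{j\ge2}|\hat b_j|>\tfrac12 .$$
Consequently $s_{\pm\hat b}(x)=\pm\operatorname{sign}(\hat b_1)\,x_1$ on the cube. Since $\sum_i(M_i-1)=0$, both relaxed bounds are at most
$$\tfrac12|S_1|+\tfrac12\sum_{j\ge2}\big|\tilde{\mathbb G}_n(y\,1_{x=2pe_j})\big|$$
in absolute value. This quantity has mean at most $\frac12(1+p^{-1})$. By Markov's inequality, the relaxed bootstrap quantiles are bounded in probability as $n\to\infty$, uniformly in $p$.

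The error that the interval must cover has the limit (12), with $z\sim N(0,\Sigma)$. For squared error loss, $\bar\psi^t\gamma=y\,x^tz$. Given $z$, the limit is therefore normal with variance at most one and mean $P|X^tz|$. By Khintchine's inequality,
$$P|X^tz|\ge(1-p^{-3})|z|/\sqrt3.$$
This tends to infinity in probability as $p\to\infty$, so the limiting coverage tends to zero. ∎
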